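# BOUNDING THE LOG-CONCAVE MASS OUTSIDE THE CONVEX HULL OF MCMC OUTPUT TO ANY RELATIVE ACCURACY

Claude

*Autonomous unpublished manuscript*

Brooks (1998) used piecewise linear bounds on a concave log-density to bound the probability $P$ outside the convex hull of $N$ sampled points. His bound carries no guarantee of accuracy. In each fixed dimension $n\ge2$, we give a deterministic, derivative-free bound of the same form which lies between $P$ and $(1+\delta)P$ whenever $P>0$ and the hull has a nonempty interior. For a sampler with a warm start, however slowly it mixes, the bound takes $O_p(\delta^{-n/2}\min\{NP,N^{(n-1)/(n+1)}\})$ further density evaluations, plus additive logarithmic terms. For small $\delta$ and large $N$, the main term is optimal near every log-concave target: after a change in the tails of the target, every valid method of this accuracy needs that many evaluations on an independent sample, with probability at least one half. Constants depend on $n$, and only evaluations are counted.

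*Key words and phrases.* Bounds, convex hull, half-space depth, log-concavity, Markov chain Monte Carlo, tail probability.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) run cannot be trusted while much of the target distribution lies beyond the region it has visited. For log-concave targets this can be checked without knowing the normalizing constant or the mixing rate.

DEFINITION 1. A *target* is a function $f=e^h$ on $\mathbb R^n$, $n\ge2$, where $h:\mathbb R^n\to[-\infty,\infty)$ is concave and upper semicontinuous and $0<Z=\int f<\infty$. We write $\pi$ for the distribution with density $f/Z$, and $\Omega$ for the interior of $\{f>0\}$. An *evaluation* returns $h(x)$ at a chosen point $x$.

Let $K$ be the convex hull of the output $X_1,\dots,X_N$, and let $P=\pi(K^c)$. Brooks (1998, Theorem 3 and Corollary 1) bounds $P$ by $U/(U+L)$, where $U$ integrates an upper envelope of $f$ outside $K$ and $L$ integrates a lower envelope inside $K$. His construction needs an interior point higher than every vertex, and a maximization of $h$ on every face. It does not control the ratio of the bound to $P$. His examples show a trade-off between tightness and cost, and our aim is to determine that trade-off in each fixed dimension.

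Three lines of work come closest.

- Deterministic integration is well understood when the error is measured against the total mass. Error $\varepsilon$ costs order $\varepsilon^{-n/2}$ evaluations for bounded convex functions on a cube [Katscher, Novak and Petras (1996)]. For volumes of convex bodies it costs order $\varepsilon^{-(n-1)/2}$, up to logarithms [Cornelissen, Apers and Gribling (2025)]. We need $\varepsilon=\delta P$, and $P$ can be close to $1/N$, so these rates can far exceed the length of the run.
- For independent samples, the proportion of points that are vertices of $K$ estimates $P$ [Efron (1965); Chatterjee, Diaconis and Holmes (2025)]. This presupposes correct sampling from $\pi$, which a diagnostic cannot assume.
- Giannopoulos and Pafis (2026) and Pafis (2026a, b) have extended the theory of Bárány and Larman (1988) to log-concave distributions, and determined the order of $\mathbb EP$ under independent sampling. Their results do not give a computable bound for a given path, but we use them in our analysis.

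Our main result is Theorem 2. Given $n+1$ affinely independent points at which $f>0$, and any path with $P>0$, it yields a bound $P_+$ with
$$P\le P_+\le(1+\delta)P.$$
This guarantee assumes nothing about the sampler. If the sampler has a warm start, or is a Markov chain in $\Omega$ converging to its invariant distribution $\pi$, the number of evaluations is
$$O_p\big(\delta^{-n/2}\min\{NP,\,N^{(n-1)/(n+1)}\}+\log N\big)$$
for fixed starting points. Theorem 3 shows that, for small $\delta$ and large $N$, the first term is unavoidable on a tail perturbation of any given target, even if gradients are available.

Sections 2 and 3 introduce the envelopes and the local geometry. Sections 4 and 5 give the algorithms, Section 6 gives the lower bound, and Section 7 compares the methods. The proofs are collected in the Appendix.

Throughout, $c$ and $C$ are positive constants depending only on $n$, and $a\asymp b$ means $cb\le a\le Cb$. We write $|A|$ for the volume of a set $A$.

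## 2. Bounds on the log-density

Suppose that $h$ has been evaluated on a finite set $Y$, and let $Y_+$ be the subset on which it is finite. Let $l$ be the smallest concave function that agrees with $h$ on $Y_+$. Thus $l=-\infty$ outside the convex hull of $Y_+$. Define
$$u(y)=\inf\left\{\frac{h(z)-(1-\lambda)l(a)}{\lambda}:\ z=\lambda y+(1-\lambda)a\in Y,\ \ 0<\lambda\le1,\ \ l(a)>-\infty\right\},\tag{1}$$
with $\inf\emptyset=+\infty$. Concavity gives $l\le h\le u$, and enlarging $Y$ tightens both bounds. These are multivariate forms of the chords and extended chords of Gilks (1992).

For each $z$, the substitution $\mu=(1-\lambda)/\lambda$ turns the infimum in (1) into a linear program. Hence both envelopes are piecewise linear where they are finite. Put
$$U=\int_{K^c}e^u,\qquad L=\int_Ke^l,\qquad U'=\int_{K^c}e^l,\qquad L'=\int_Ke^u.$$
If $0<\int e^l\le\int e^u<\infty$, then
$$P_-:=\frac{U'}{U'+L'}\ \le\ P\ \le\ \frac{U}{U+L}=:P_+.\tag{2}$$
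The four integrals require no further evaluations. They can be computed by dividing the polyhedral pieces into simplicial ones, as in Brooks (1998). It remains to choose $Y$.

## 3. Depth and local frames

DEFINITION 2. The *half-space depth* of a point and the *wet-part function* of $\pi$ are
$$q(x)=\inf\{\pi(H):H\text{ is a closed half-space containing }x\},\qquad w(t)=\pi\{q\le t\}.$$

We use the following known results.

PROPOSITION 1. *For every target:*

(i) *The function $q$ is continuous, its defining infimum is attained, and $\{q\ge t\}$ is compact and convex for $t>0$. Also $w(t)\ge\min(t,1)$.*

(ii) *$w(t)\le Ct^{2/(n+1)}$ for $t>0$, and $w(s)\le C(s/t)^{2/(n+1)}w(t)$ for $0<s\le t\le1/2$.*

(iii) *$w(\lambda t)\le C\lambda^2w(t)$ for $\lambda\ge1$ and $t>0$.*

(iv) *For $N\ge C$ independent draws from $\pi$, $\mathbb EP\asymp w(1/N)$. The expected numbers of vertices and of faces of $K$ are both $\asymp Nw(1/N)$.*

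Parts (i) and (ii) are Lemma 2.3 and Theorems 5.3 and 1.5 of Pafis (2026a). The bound $w(t)\ge t$ follows by taking a half-space of mass $t$. Part (iii) follows from Theorem 1.1 of Giannopoulos and Pafis (2026), and (iv) is from Theorems 1.2 and 1.3 of Pafis (2026b). The sources state the second bound in (ii) for $t<c$, and (iii) for $\lambda t<1$. The remaining ranges follow from $w(t)\ge\min(t,1)$ and the first bound in (ii).

Depth cannot be evaluated directly, so we use a local substitute. For $x\in\Omega$, let
$$S_x=\{v:\ h(x+v)\ge h(x)-1\ \text{ and }\ h(x-v)\ge h(x)-1\}.$$
This is a symmetric convex body, and we write $\|\cdot\|_x$ for its norm. The set $x+S_x$ is the region of Macbeath (1952) at $x$ for a level set of $h$.

DEFINITION 3. A *box* is a set $B=A[-1,1]^n$, with $A$ an invertible matrix. Its norm is $\|v\|_B=\|A^{-1}v\|_\infty$ and its *lattice* is $A\mathbb Z^n$. With $\kappa=60n$, a *frame at $x$* is a box satisfying $B\subset S_x\subset\kappa B$.

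To *probe* a convex set $D\supset x+B$ is to test whether $x+v\in D$ for each lattice vector with $\|v\|_B=\kappa/2$. By Lemma A.3, a probe either proves that $D\subset x+\kappa B$, or finds in $D$ a translated box of volume at least $2e|B|$. If $D$ is symmetric about $x$, the new box can be centered at $x$. Repeated probing of $x+S_x$ therefore turns any box inside $S_x$ into a frame. This follows the volume-increasing approach to rounding of Lenstra (1983).

## 4. A derivative-free bound with controlled error

Let $\Delta$ be a nondegenerate simplex with $f>0$ at its vertices, for example one spanned by $n+1$ points of the path. Put
$$\rho=Z^{-1}|\Delta|\min_\Delta f\in(0,1].$$
The algorithms do not need to know $\rho$. The first one locates a point whose depth is bounded below by a constant.

**Algorithm 1.** *Finding a central point.* Start with a translated box $x+B\subset\Delta$ of volume $n!\,n^{-n}|\Delta|$, and with $a=\min_\Delta h$.

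STEP 1. While $h(x)\ge a+2n+2$, replace $(B,a)$ by $(B/2,\,a+n+1)$.

STEP 2. Probe $\{h\ge a-1\}$. If a larger translated box is found, take it as $x+B$, replace $a$ by $a-1$, and go back to Step 1.

STEP 3. Otherwise put $x_0=x$, and find a frame $B_0$ at $x_0$, starting from $B/(2n+2)$.

Give a frame $B$ at a point $x$ the computable *weight*
$$s=A_1\frac{f(x)|B|}{f(x_0)|B_0|}.$$
The Appendix shows that there are constants $A_1,A_2\ge1$, depending only on $n$, such that
$$q(y)\le s\le A_2\,q(y)\qquad\text{for all }y\in x+B/8.\tag{3}$$

The second algorithm covers the relevant part of the space with frames and places a grid in each. Nets of Macbeath regions are a standard tool for approximating a known convex body; see Arya, da Fonseca and Mount (2023) and Abdelkader and Mount (2026). Here the net is built from evaluations, avoids the deep interior of $K$, and is refined according to weight.

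**Algorithm 2.** *Covering the tails.* The inputs are a convex polytope $K$, possibly empty, and numbers $t\in(0,1/2]$ and $\eta\in(0,1]$. Put $\theta=c_1t\eta^{(n+2)/2}$, where $c_1$ is a small constant. Whenever a new point is chosen in $x+B/8$, its frame is found starting from $B/2$.

STEP 1. Walk from $x_0$ along a fixed ray, with each step of length $1/8$ in the norm of the current frame. Stop at the first point of weight at most $t$. Start a list of *centers* with this point alone.

STEP 2. A center $x_j$, with frame $B_j$ and weight $s_j$, has *cell* $Q_j=x_j+B_j/16$ and *double cell* $Q_j^*=x_j+B_j/8$. Call it *active* if $s_j\ge\theta$ and either $s_j\le A_2t$ or $Q_j\not\subset K$. While the double cell of an active center contains a point lying in no cell, add such a point to the list.

STEP 3. For each active center, put
$$k_j=8n\left\lceil\eta^{-1/2}\min(1,s_j/t)^{1/(n+2)}\right\rceil.$$
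With $r=(4n+4)n\kappa$, evaluate $h$ at all points $x_j+v/k_j$ such that $v$ is in the lattice of $B_j$ and $\|v/k_j\|_{B_j}\le r$.

THEOREM 1. *There are constants $c_1,c_2>0$, depending only on $n$, with the following property. Let $K$ be a convex polytope, $0<t\le1/2$, $0<\delta\le1$ and $\eta=c_2\delta$. Run Algorithm 1, and then run Algorithm 2 with the inputs $(\emptyset,1/2,\eta)$ and $(K,t,\eta)$. The bounds (2) then satisfy*
$$P_+-P_-\le\delta\,[P+w(t)].$$
*The number of evaluations is at most*
$$C\left[\delta^{-n/2}R(t)+\log\frac1t+\log\frac1\rho\right],\qquad R(t)=\min\left\{\frac{P+w(t)}t,\ t^{-(n-1)/(n+1)}\right\}.$$
*The term $\log(1/\rho)$ arises only in Algorithm 1.*

## 5. Reaching a given relative accuracy

Since (2) is two-sided, the accuracy can be checked without knowing $w$.

**Algorithm 3.** *Bounding $P$.* The inputs are the path, $\delta\in(0,1]$ and $t_0\in(0,1/2]$. Put $\eta=c_2\delta/8$.

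STEP 1. Run Algorithm 1, and run Algorithm 2 with $(\emptyset,1/2,\eta)$. Set $t=t_0$.

STEP 2. Run Algorithm 2 with $(K,t,\eta)$ and compute (2).

STEP 3. If $P_+\le(1+\delta)P_-$, report $P_+$. Otherwise halve $t$ and go back to Step 2.

THEOREM 2. *For every target and every path with $P>0$, Algorithm 3 stops, and*
$$P\le P_+\le(1+\delta)P.$$
*Its number of evaluations, $\nu$, satisfies the following bounds.*

(a) *If $t_0=1/2$, then*
$$\nu\le C\big[\delta^{-n/2}P^{-(n-1)/2}+\log(1/\rho)\big].$$

(b) *Let $t_0=1/N$ and $0<\alpha<1$. Suppose that the law of each $X_i$ is at most $\beta\pi$, with arbitrary dependence among the $X_i$. Then, with probability at least $1-\alpha$,*
$$\nu\le C_{n,\alpha,\beta}\Big[\delta^{-n/2}\min\{NP,\ N^{(n-1)/(n+1)}\}+\log(N/\rho)\Big].\tag{4}$$

(c) *Let $t_0=1/N$ and $0<\alpha<1$. Suppose that $(X_i)$ is a Markov chain in $\Omega$ with invariant distribution $\pi$, and that the law of $X_i$ tends to $\pi$ in total variation. Then (4) holds with probability at least $1-\alpha$ and a constant $C_{n,\alpha}$, for all $N$ beyond a threshold that does not depend on $\delta$.*

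The condition $P>0$ is automatic when the path lies in $\Omega$. The hypothesis of (b) holds for every $\pi$-invariant chain with a *warm start*, meaning an initial law at most $\beta\pi$.

Under (b) or (c), with $\Delta$ fixed, the choice $\delta=1/\log N$ gives $P_+/P\to1$ and $\nu=o_p(N)$. The bound is then asymptotically exact, and the number of extra evaluations is negligible relative to the length of the run.

## 6. A lower bound on the number of evaluations

DEFINITION 4. A *method* receives the sample, together with the value of $h$ and its set of supergradients at each sample point. It may request the same information at further points, chosen adaptively, and it then reports a number. The method is *valid* if this number is at least $P$ for every target and every sample on which $f>0$. A randomized method must be valid for every outcome of its randomization.

THEOREM 3. *There are $\delta_0>0$ and $N_0$, depending only on $n$, with the following property. Let $f$ be any target, with depth $q$ and wet-part function $w$, and let $N\ge N_0$. Then there is a target $\tilde f\le f$, equal to $f$ on $\{q>1/N\}$, such that $N$ independent draws from its distribution $\tilde\pi$ satisfy both of the following with probability at least $1/2$.*

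(a) *The mass $\tilde P=\tilde\pi(K^c)$ satisfies $\tilde P\asymp w(1/N)$.*

(b) *For every $0<\delta\le\delta_0$, any valid method that reports at most $(1+\delta)\tilde P$ on this sample makes at least*
$$c\,\delta^{-n/2}Nw(1/N)\ \asymp\ \delta^{-n/2}N\tilde P$$
*further requests.*

Thus the term $\delta^{-n/2}NP$ in (4) has the right order near every target. For the uniform distribution on a ball, $w(t)\asymp t^{2/(n+1)}$ [Bárány and Larman (1988)]. It follows that $\delta^{-n/2}N^{(n-1)/(n+1)}$ in (4), and $\delta^{-n/2}P^{-(n-1)/2}$ in Theorem 2(a), are sharp in the worst case.

## 7. A comparison of the methods

Brooks tests his bound on the standard normal density, with the interior point at the origin and the vertices on a sphere of radius $b$. As the vertices fill the sphere, both of his envelopes tend to $h(0)-b\|x\|_2/2$, on their respective regions. His bound therefore tends to $\Pr(\chi^2_{2n}>b^2)$, while $P$ tends to $\Pr(\chi^2_n>b^2)$. The ratio grows like $b^n$. The ratio in Theorem 2 is at most $1+\delta$.

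Under independent sampling, Proposition 1(iv) shows that $N\,\mathbb EP$ has the order of the expected number of faces of $K$. For fixed $\delta$, the main term of (4) is thus of the order of the number of maximizations that Brooks's bound already requires. Table 1 gives three cases.

TABLE 1. *Orders under independent sampling, for fixed $n$ and $\Delta$*

| Target | $\mathbb EP$ | Bound on $\nu$, in probability |
|---|---|---|
| Normal | $N^{-1}(\log N)^{(n-1)/2}$ | $\delta^{-n/2}(\log N)^{(n-1)/2}+\log N$ |
| Uniform on a cube | $N^{-1}(\log N)^{n-1}$ | $\delta^{-n/2}(\log N)^{n-1}$ |
| Uniform on a ball | $N^{-2/(n+1)}$ | $\delta^{-n/2}N^{(n-1)/(n+1)}$ |

## 8. Discussion

The bound $P_+$ needs neither smoothness nor an interior point higher than the vertices. Its validity and accuracy do not depend on the sampler, whose behavior affects only the cost. As with the original diagnostic, a small $P$ shows coverage and does not by itself show convergence.

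Three limitations remain. The constants in our proofs grow rapidly with $n$, so we make no claim of practicality in high dimensions. We count evaluations of $h$ and assume exact arithmetic, leaving the cost of the polyhedral computations unoptimized. Finally, Theorem 3 does not show that the additive logarithmic terms are necessary.

## APPENDIX

**Proofs of theorems.** For $x\in\Omega$, put $m(x)=f(x)|S_x|/Z$. The first two lemmas adapt standard properties of Macbeath regions to $S_x$. Related estimates for depth appear in Pafis (2026a) and Giannopoulos and Pafis (2026).

LEMMA A.1. *Let $x\in\Omega$.*

(a) *$h(x+v)\le h(x)+\|v\|_x$ for all $v$, and $h(x+v)\ge h(x)-\|v\|_x$ when $\|v\|_x\le1$.*

(b) *If $\|y-x\|_x\le1/8$, then $y\in\Omega$ and $\frac12S_x\subset S_y\subset2S_x$.*

PROOF. Part (a) is concavity along the line through $x\pm v/\|v\|_x$, where $h\ge h(x)-1$.

Suppose that $\|y-x\|_x\le\varepsilon<1/2$ and $\|v\|_x\le1-2\varepsilon$. By (a),
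$$h(y\pm v)\ge h(x)-1+\varepsilon\ge h(y)-1.$$
Hence $y\in\Omega$ and $(1-2\varepsilon)S_x\subset S_y$. With $\varepsilon=1/8$ this gives $\frac34S_x\subset S_y$, so that $\|x-y\|_y\le1/6$. Exchanging $x$ and $y$ gives $\frac23S_y\subset S_x$. □

LEMMA A.2. *For each $x\in\Omega$ there is a vector $g$ such that, for all $v$, $|g\cdot v|\le\|v\|_x$ and*
$$h(x+v)\le h(x)-\|v\|_x/n+(4n+2)\max(1,-g\cdot v).\tag{5}$$
*The set $H_x=\{x+v:g\cdot v\ge-1\}$, which is a half-space or all of $\mathbb R^n$, contains $x+S_x$. Moreover,*
$$m(x)/(2e)\le q(x)\le\pi(H_x)\le Cm(x).\tag{6}$$

PROOF. The set $D=\{v:h(x+v)\ge h(x)-1\}$ is a convex body with $0$ in its interior. Let $D^\circ$ be its polar, and let $\phi(v)=\max_{p\in D^\circ}p\cdot v$ be its gauge. Then $\|v\|_x=\max\{\phi(v),\phi(-v)\}$.

Take $g$ to be the centroid of $D^\circ$, so that $|g\cdot v|\le\|v\|_x$. The classical centroid inequality [Bonnesen and Fenchel (1934)] says that $g-(p-g)/n\in D^\circ$ for every $p\in D^\circ$. Hence $-p\cdot v\le n\phi(v)-(n+1)g\cdot v$. With $b=\max(1,-g\cdot v)$, it follows that
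$$\|v\|_x\le n\phi(v)+(n+1)b.$$
If $\phi(v)>1$, concavity gives $h(x+v)-h(x)\le-\phi(v)\le-\|v\|_x/n+2b$. If $\phi(v)\le1$, then $\|v\|_x\le(2n+1)b$, and Lemma A.1(a) gives
$$h(x+v)-h(x)+\|v\|_x/n\le2\|v\|_x\le(4n+2)b.$$
This proves (5).

On $H_x$ we have $b=1$, so integrating the exponential of (5) gives $\pi(H_x)\le Cm(x)$. Any half-space containing $x$ contains at least half the volume of $x+S_x$, on which $f\ge f(x)/e$. This proves (6). □

The two lemmas show that
$$f(y)\asymp f(x)\quad\text{and}\quad q(y)\asymp m(x)\qquad\text{for }y\in x+S_x/8.\tag{7}$$

LEMMA A.3. *Probing has the properties stated in Section 3. Algorithm 1 makes at most $C[1+\log(1/\rho)]$ evaluations. Its output satisfies $f(x_0)|B_0|\asymp Z$ and $q(x_0)\ge c_0$, where $c_0>0$ depends only on $n$.*

PROOF. For a probe, choose coordinates in which $x=0$ and $B=[-1,1]^n$. If $D\not\subset\kappa B$, then $D$ contains a point $y$ with $\|y\|_B=\kappa$, and so contains $y/2+B/2$. Rounding the coordinates of $y/2$ gives a lattice point $v\in D$ with $\|v\|_B=\kappa/2$.

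Suppose now that such a $v$ is found, with $|v_i|=30n$. Let $B'$ be the section of $B$ on which the $i$th coordinate vanishes. Then $D$ contains the translated box $(1-1/n)B'+[0,v]/n$, whose volume is at least $(15/e)|B|>2e|B|$. If $D$ is symmetric, $[-v,v]$ may replace $[0,v]$.

Throughout Algorithm 1 we have $h\ge a$ on $x+B$. In Step 1 this is preserved because $h\ge[h(x)+a]/2$ on $x+B/2$. Hence $e^a|B|\le Z$. This quantity starts above $c\rho Z$ and at least doubles at every replacement, which bounds the number of replacements.

At Step 3, $a\le h(x_0)<a+2n+2$. Therefore
$$B/(2n+2)\subset S_{x_0}\subset\{v:h(x_0+v)\ge h(x_0)-1\}\subset\kappa B,$$
and the frame is found with at most $C$ probes. By Lemma A.1(a), $h\le h(x_0)+C$ on $x_0+\kappa B$. Outside that set, concavity gives $h(x_0+v)\le h(x_0)-\|v\|_B/\kappa$. Thus $Z\le Cf(x_0)|B|$, and the remaining claims follow from (6). □

Inequality (3) follows from (7) and Lemma A.3. If $B$ is a frame at $x$ and $y\in x+B/8$, Lemma A.1 gives $B/2\subset S_y\subset2\kappa B$. Each frame in Algorithm 2 therefore costs at most $C$ evaluations.

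LEMMA A.4. *Let $y_1,y_2,\ldots\in\Omega$ satisfy $\|y_j-y_i\|_{y_i}\ge1/(16\kappa)$ whenever $i<j$. Then no point belongs to more than $C$ of the sets $y_i+S_{y_i}/8$. Also, for $z\in\Omega$, the set $z+S_z/8$ contains at most $C$ of the $y_i$.*

PROOF. Consider the $y_i$ for which $z\in y_i+S_{y_i}/8$ or $y_i\in z+S_z/8$. By Lemma A.1(b), they lie in $z+S_z/4$ and are at least $1/(32\kappa)$ apart in the norm $\|\cdot\|_z$. A comparison of volumes bounds their number. □

LEMMA A.5. *The walk in Algorithm 2 stops within $C\log(1/t)$ steps, at a point whose depth lies in $[t/A_2,\,t]$.*

PROOF. Continue the walk indefinitely, with points $y_0=x_0,y_1,\dots$, and put $m_i=m(y_i)$. The points move outward along one ray, so Lemma A.4 applies to them. In particular, $\sum_jm_j\le C$. We claim that
$$\sum_{j\ge i}m_j\le Cm_i.$$

If $x_0\in H_{y_i}$, then $Cm_i\ge\pi(H_{y_i})\ge c_0$, and the claim follows. Otherwise $H_{y_i}$ contains every $y_j$ with $j\ge i$, and hence half the volume of each $y_j+S_{y_j}/8$. The claim then follows from Lemma A.4, (6) and (7).

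By the claim, the tail sums decrease geometrically, so $m_i\le Ce^{-ci}$. This bounds the number of steps. Since $x_0$ has weight $A_1>t$, the last point has a predecessor of weight greater than $t$. Applying (3) to both points gives the range of depths. □

LEMMA A.6. *Let $B$ be a frame at $x$, with weight $s$, and let $k\ge8n$ be an integer. If $Y$ contains the grid of Step 3 of Algorithm 2 for $(x,B,k)$, then*
$$\frac1Z\int_{x+B/16}(e^u-e^l)\le\frac{Cs}{k^2},\qquad\frac1Z\int_{H_x}e^u\le Cs.$$

PROOF. Choose coordinates and normalization so that $x=0$, $B=[-1,1]^n$ and $h(0)=0$. Then $s\asymp1/Z$. We have $|h|\le1$ on $B$, so $h$ is $4$-Lipschitz on $B/2$ in the norm $\|\cdot\|_B$.

Put $d=3n/k\le3/8$. For $y\in B/16$, define
$$\omega(y)=\sum_{i=1}^n[2h(y)-h(y+de_i)-h(y-de_i)]\le4n.$$
Let $T\ge h$ be affine with $T(y)=h(y)$. The function $T-h$ is convex and nonnegative, and its values at the points $y\pm de_i$ sum to $\omega(y)$. Hence $T-h\le\omega(y)$ on the convex hull of these points, which contains $y+3B/k$.

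Every $a\in y+2B/k$ is a convex combination of grid points in $y+3B/k$. Therefore $l(a)\ge T(a)-\omega(y)$. Take a grid point $z\in y+B/k$ and put $a=2z-y$. By (1),
$$u(y)\le2h(z)-l(a)\le2T(z)-T(a)+\omega(y)=h(y)+\omega(y).$$
Since also $l(y)\ge h(y)-\omega(y)$, we have $e^u-e^l\le C\omega$ on $B/16$.

The $i$th term of $\omega$ equals $F(y)-F(y-de_i)$, where $F(y)=h(y)-h(y+de_i)$ and $|F|\le4d$. When this term is integrated in the $i$th coordinate, everything cancels except two integrals of $F$ over intervals of length $d$. Hence $\int_{B/16}\omega\le Cd^2$, which proves the first bound.

For the second bound, note that $l\ge-1$ on $B$, because the vertices of $B$ are grid points. Taking $z=0$ and $a=-y/\|y\|_B$ in (1) gives $u(y)\le\|y\|_B$ for all $y\ne0$.

Now let $y\in H_x$ with $\|y\|_B>2r$, and put $\lambda=r/\|y\|_B<1/2$. Round the coordinates of $\lambda y$ to obtain a lattice point $z$. Then $\|z\|_B=r$, so $z\in Y$, and $z=\lambda y+(1-\lambda)a$ for some $a\in B$. Since $y,a\in H_x$, also $z\in H_x$. By (5),
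$$h(z)\le-r/(n\kappa)+4n+2=-2.$$
By (1), $u(y)\le-1/\lambda=-\|y\|_B/r$. The two bounds on $u$ give $\int_{H_x}e^u\le C$. □

PROOF OF THEOREM 1. Choose $c_1<1/A_2$ so small that $\theta<c_0$, and that $\pi(H_x)<c_0$ whenever a frame at $x$ has weight at most $A_2\theta$. This is possible by (3) and (6). We first analyze one run of Algorithm 2.

*Termination.* Each new center lies outside all earlier cells, so Lemma A.4 applies to the centers. The double cells therefore have bounded overlap. Since $\pi(Q_j^*)\asymp s_j$ and active centers have $s_j\ge\theta$, there are finitely many active centers. Each produces at most $C$ further centers, again by Lemma A.4. Thus Step 2 stops, and its cost is at most $C$ times the number of active centers.

*Coverage.* Let
$$W=\{q\ge\theta\}\setminus\big(K\cap\{q>t\}\big).$$
The removed set is convex and lies in the interior of the convex body $\{q\ge\theta\}$. On any line through a point of $W$, one of the two half-lines from that point misses the removed set. Every point of $W$ is therefore joined within $W$ to the boundary of $\{q\ge\theta\}$. That boundary is connected because $n\ge2$, so $W$ is connected.

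By (3), any cell meeting $W$ has an active center, and its double cell is then covered by cells. The part of $W$ covered by cells is therefore both open and closed in $W$. It contains the first center, by Lemma A.5. Hence the active cells cover $W$.

Suppose that $q(y)<\theta$. The segment from $x_0$ to $y$ contains a point of depth $\theta$. This point lies in $W$, and so in an active cell $Q_j\subset H_{x_j}$ with $s_j\le A_2\theta$. Our choice of $c_1$ gives $x_0\notin H_{x_j}$, and hence $y\in H_{x_j}$. It also gives $k_j=8n$ for this center.

Since $K^c\subset W\cup\{q<\theta\}$, Lemma A.6 yields
$$G:=\frac1Z\int_{K^c}(e^u-e^l)\le C\sum_j\frac{s_j}{k_j^2}\le C\eta\sum_js_j\max(1,t/s_j)^\gamma,\qquad\gamma=\frac2{n+2},\tag{8}$$
where the sums run over the active centers.

*Summation.* Call an active center *shallow* if $s_j\le A_2t$, and *deep* otherwise. By (3) and bounded overlap,
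$$\sum_{\rm shallow}s_j(t/s_j)^\gamma\le C\int_{\{0<q\le A_2t\}}(t/q)^\gamma\,d\pi\le C\sum_{i\ge0}2^{i\gamma}w(2^{-i}A_2t)\le Cw(t).\tag{9}$$
The last step uses Proposition 1(iii), then Proposition 1(ii), and the inequality $\gamma<2/(n+1)$.

A deep cell contains a point $z\notin K$. As $K$ is convex, at least half the volume of $z+B_j/16\subset Q_j^*$ lies outside $K$. Thus $\pi(Q_j^*\setminus K)\ge cs_j$, and
$$\sum_{\rm deep}s_j\le CP.\tag{10}$$
Together, (8)–(10) give $G\le C\eta[P+w(t)]$.

*Cost.* By (10), there are at most $CP/t$ deep centers. Since $q>t$ on their double cells, their number is also at most
$$C\int_{\{q>t\}}\frac{d\pi}q\le C\sum_{i\ge0}\frac{w(2^{i+1}t)}{2^it}\le Ct^{-(n-1)/(n+1)}.$$
Since $s_j\ge\theta$, the rounding in the definition of $k_j$ changes it by at most a constant factor. Hence
$$k_j^n\le C\eta^{-n/2}\min(1,s_j/t)^{1-\gamma}.$$
By (9), the shallow centers contribute at most $C\eta^{-n/2}w(t)/t$ to $\sum_jk_j^n$. By Proposition 1(ii), $w(t)/t\le CR(t)$. Including the deep centers and the walk, the run costs at most $C[\eta^{-n/2}R(t)+\log(1/t)]$.

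*Conclusion.* The run with $(\emptyset,1/2,\eta)$ costs at most $C\eta^{-n/2}$ and gives
$$G_0:=Z^{-1}\int(e^u-e^l)\le C\eta.$$
Its cost is absorbed because $R(t)\ge1$. For small $c_2$ we have $G_0\le1/2$, and
$$P_+-P_-\le\frac{P+G}{1-G_0}-\frac{P-G}{1+G_0}\le3(PG_0+G)\le\delta[P+w(t)].$$
Lemma A.3 accounts for Algorithm 1. □

The next lemma uses the half-space argument of Bárány and Larman (1988). Pafis (2026b, Theorem 3.8) gives it for independent samples, but independence is not needed.

LEMMA A.7. *Let $a_N(t)$ be the supremum of $\Pr(X_i\in H\text{ for some }i\le N)$ over closed half-spaces with $\pi(H)\le t$. Then $\Pr[P<w(t)/2]\le2a_N(t)$.*

PROOF. A point of depth at most $t$ lies in such a half-space. If the point also lies in $K$, that half-space contains some $X_i$. Hence $\mathbb E\,\pi(K\cap\{q\le t\})\le a_N(t)w(t)$. If $P<w(t)/2$, then $\pi(K\cap\{q\le t\})>w(t)/2$, so Markov's inequality gives the result. □

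PROOF OF THEOREM 2. When the algorithm stops, (2) gives $P\le P_+\le(1+\delta)P_-\le(1+\delta)P$.

If $w(t)\le2P$, Theorem 1 gives $P_+-P_-\le3\delta P/8$. Then $P_-\ge5P/8$, and the test in Step 3 is passed. Since $w(t)\to0$ as $t\to0$, the algorithm stops.

For (a), Proposition 1(ii) shows that the last value of $t$ is at least $cP^{(n+1)/2}$. The run at level $t$ costs at most $C\delta^{-n/2}t^{-(n-1)/(n+1)}$, and summing this geometric series proves (a).

For (b), the union bound gives $a_N(t)\le\beta Nt$. Let $i$ be the least integer with $2^i\ge2\beta/\alpha$, and put $t^*=2^{-i}/N$. By Lemma A.7, $w(t^*)\le2P$ with probability at least $1-\alpha$. On this event Step 2 is run at most $i+1$ times. In each run $t^*\le t\le1/N$, and $w(t)\le C4^iP$ by Proposition 1(iii). Hence
$$R(t)\le C8^i\min\{NP,\ N^{(n-1)/(n+1)}\},$$
and (4) follows from Theorem 1.

For (c), compare the chain after a fixed time $k$ with a stationary chain. This gives
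$$a_N(t)\le\Pr\Big[\min_{j\le k}q(X_j)\le t\Big]+\|\mathcal L(X_k)-\pi\|_{\rm TV}+Nt.$$
By (6), $q>0$ on $\Omega$. Letting first $N$ and then $k$ tend to infinity, we obtain $\limsup_Na_N(2^{-i}/N)\le2^{-i}$. Take the least $i$ with $2^i\ge4/\alpha$ and argue as in (b). □

For Theorem 3 we need many half-spaces that can be treated separately. The construction is a version of the cap covering of Bárány and Larman (1988) and Pafis (2026a).

LEMMA A.8. *For $N\ge C$, there are points $y_1,\dots,y_J\in\Omega$, with $J\ge cNw(1/N)$, such that $H_i=H_{y_i}$ and $E_i=y_i+S_{y_i}/16$ satisfy*
$$m(y_i)\asymp1/N,\qquad\pi(H_i)\le1/(20N),\qquad H_i\cap E_j=\emptyset\quad(i\ne j).$$

PROOF. By (6), we can take $t=c/N$ so that $\pi(H_y)\le1/(20N)<c_0$ whenever $q(y)=t$. Choose a maximal family of points $y_i$ of depth $t$ for which the sets $y_i+S_{y_i}/8$ are disjoint. It is finite, since each of these sets has mass at least $ct$.

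If $q(y)=t$, then $y+S_y/8$ meets some $y_i+S_{y_i}/8$. Two applications of Lemma A.1(b) give $\|y-y_i\|_{y_i}\le5/8$, so $y\in H_i$. No $H_i$ contains $x_0$. Following segments from $x_0$, we see that the $H_i$ cover $\{q\le t\}$. By Proposition 1(iii), their number is at least $20Nw(t)\ge cNw(1/N)$.

If $H_i$ meets $E_j$ at $z$, it contains half the volume of $z+S_{y_j}/16\subset y_j+S_{y_j}/8$, and this part has mass at least $ct$. Each $H_i$ therefore meets at most $C$ of the $E_j$. Join distinct indices $i$ and $j$ when $H_i$ meets $E_j$ or $H_j$ meets $E_i$. This graph has bounded average degree, so by Turán's theorem it has an independent set containing a fixed proportion of its vertices. Retain those indices. □

PROOF OF THEOREM 3. We add curvature near each $y_i$ and then hide extra mass between the requested points. The second step is the usual adversary argument for quadrature.

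*The target.* Take the points of Lemma A.8, with the vectors $g_i$ of Lemma A.2. By John's theorem, there are Euclidean norms satisfying $|v|_i\le\|v\|_{y_i}\le\sqrt n\,|v|_i$. Define the concave functions
$$\psi_i(y_i+v)=h(y_i)-1-(4n+4)\,g_i\cdot v-\frac1n\sqrt{1+|v|_i^2},\qquad\tilde h=\min(h,\psi_1,\dots,\psi_J).$$
By (5), $\psi_i\ge h$ outside $H_i$. Since $H_i\subset\{q\le1/N\}$, the target $\tilde f=e^{\tilde h}$ equals $f$ on $\{q>1/N\}$. For large $N_0$, its integral satisfies $Z/2\le\tilde Z\le Z$.

Let $D_i=y_i+S_{y_i}/(32n)\subset E_i$. On $D_i$, Lemma A.1(a) gives
$$h(y_i)-C\le\psi_i\le h-\tfrac12,$$
while $\psi_j\ge h$ for $j\ne i$. Thus $\tilde h=\psi_i$ on $D_i$, and
$$\tilde f(y)|D_i|/\tilde Z\ge c/N\qquad\text{for }y\in D_i.\tag{11}$$

*The sample.* Let $A$ be a large constant and suppose that $q(x)>A/N$. By (7), $\tilde f=f$ on $x+S_x/8$, so the depth of $x$ under $\tilde\pi$ is at least $cq(x)>1/N$. The wet-part function of $\tilde\pi$ at $1/N$ is therefore at most $2w(A/N)\le Cw(1/N)$. By Proposition 1(iv) and Markov's inequality, $\tilde P\le Cw(1/N)$ with probability at least $4/5$.

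Let $I$ be the set of indices for which $H_i$ contains no sample point. Since $\tilde\pi(H_i)\le1/(10N)$, Markov's inequality shows that $I$ has at least $J/2$ elements with probability at least $4/5$.

Both events hold with probability at least $3/5$. Fix a sample for which they do. For $i\in I$, the sets $D_i$ are disjoint and miss $K$, so (11) gives $\tilde P\ge cw(1/N)$. This proves (a). Increasing $N_0$, we may assume that $\tilde P\le1/4$.

*A second target.* Fix the method's randomization and run it on $\tilde f$. Suppose that it makes $\nu$ requests, and let $Y$ consist of the sample and the requested points. Let $T_{i,z}$ be the tangent affine function of $\psi_i$ at $z$. For $0<\tau\le1/2$, put
$$\psi_i'=\min\Big(\psi_i+\tau,\ \min_{z\in Y}T_{i,z}\Big)\quad(i\in I),\qquad\psi_i'=\psi_i\quad(i\notin I),$$
and let $h'=\min(h,\psi'_1,\dots,\psi'_J)$.

The function $h'$ is concave and upper semicontinuous, and $\tilde h\le h'\le h$. It equals $\tilde h$ on $K$, since $K$ misses $H_i$ for $i\in I$. At every $z\in Y$, the inequalities $\psi_i\le\psi_i'\le T_{i,z}$ show that $\psi_i'$ and $\psi_i$ agree to first order. Hence $h'$ and $\tilde h$ have the same values and supergradients on $Y$, and the method reports the same number for both targets.

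*The hidden mass.* Let $i\in I$, $y=y_i+v\in D_i$ and $z=y_i+v'$. Direct calculation gives
$$T_{i,z}(y)-\psi_i(y)=\frac1n\sqrt{1+|v|_i^2}\,(1-\cos\vartheta),\tag{12}$$
where $\vartheta$ is the angle between $(1,v)$ and $(1,v')$ in the Euclidean structure given by $|\cdot|_i$.

If $z\notin E_i$, then $|v'|_i\ge1/(16\sqrt n)$, whereas $|v|_i\le1/(32n)$. In this case (12) is at least a constant $\tau_0\in(0,1/2]$. If $z\in E_i$, then (12) is at least $c|v-v'|_i^2$. In this case it is below $\tau$ on a fraction at most $C\tau^{n/2}$ of the volume of $D_i$.

The sets $E_i$, $i\in I$, are disjoint and contain no sample point. For $\tau\le\tau_0$, the fractions of the $D_i$ on which $h'=\tilde h+\tau$ therefore sum to at least
$$J/2-C\nu\tau^{n/2}.$$
If $\nu\le c_3\tau^{-n/2}J$, with $c_3$ a small constant, this sum is at least $J/4$. By (11) and (a),
$$\xi:=\frac1{\tilde Z}\int(e^{h'}-e^{\tilde h})\ge\frac{c\tau J}N\ge c_4\tau\tilde P,$$
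where we may take $c_4\le1$.

All the added mass lies outside $K$. The tail probability of the second target is thus $P'=(\tilde P+\xi)/(1+\xi)$. This increases with $\xi$, and $\tilde P\le1/4$, so
$$P'\ge(1+c_4\tau/2)\tilde P.$$
Set $\delta_0=c_4\tau_0/4$ and $\tau=4\delta/c_4$. A valid method must report at least $P'\ge(1+2\delta)\tilde P$. If it reports at most $(1+\delta)\tilde P$, we must therefore have
$$\nu>c_3\tau^{-n/2}J\ge c\,\delta^{-n/2}Nw(1/N).\qquad\square$$
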